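# Which references can be tracked robustly? Minimax transients under incrementally bounded model mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance boosting for reference tracking starts from a base controller that already tracks some set of references, and describes model mismatch by its incremental $\ell_p$-gain. This leaves open how large that set can be if one base controller must work for every admissible mismatch, and how small the transient can be.

We answer both questions for time-invariant mismatch with arbitrary memory and $1\le p<\infty$. Let $\rho_T(\mathbf r)$ be the $\ell_p$ distance, up to time $T$, between a reference and its nearest delayed copy. For every plant and causal controller, the worst-case error up to time $T$ is at least proportional to $\rho_{T-1}(\mathbf r)$. Under a small-gain condition, one error-feedback controller keeps the error proportional to $\rho_T(\mathbf r)$ for all references and horizons, with no preview and no information on the period. For $p=2$ the condition is the classical one of repetitive control, and for other $p$ it is stricter. It holds under small mismatch for stable linear models that are right-invertible on the unit circle. Under this condition, a reference can be tracked robustly if and only if it differs from one of its delayed copies by an $\ell_p$ signal.

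## I. Introduction

A tracking controller must generate the input that keeps an imperfectly known plant on its reference. For linear systems, the internal model principle explains how: a copy of the generator of the reference absorbs every linear perturbation that preserves stability [4]. A nonlinear perturbation creates signals that this generator cannot produce, and it is less clear which references remain trackable.

Nonlinear output regulation provides a first obstruction. Bin, Astolfi and Marconi [5] exhibit a problem for which no smooth finite-dimensional regulator is robust to unstructured continuous perturbations. Their result does not cover controllers with unbounded memory.

Repetitive control provides positive results for periodic references [6]–[8]. Its internal model is a delay line, or a bank of oscillators, tuned to a known period. Variants tolerate small errors in the period [9], and adaptive internal models handle exosystems with finitely many unknown parameters [10]. To our knowledge, no such design has a transient bound that is uniform over all periods.

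Worst-case adaptation offers a third viewpoint. Xie and Guo [11] determine how much static Lipschitz uncertainty feedback can stabilize, and minimax adaptive control certifies finite gains for finite sets of linear models [12]. In online prediction, the standard bounds grow with the number of candidate models or with the horizon [13], [14]. An unknown period, however, has infinitely many possible values.

Our question comes from the Performance Boosting framework [2], [3] and its tracking version, rPB, due to Kirsch, Massai and Ferrari-Trecate [1]. There, tracking means that the error is in $\ell_p$, the mismatch has bounded incremental gain, and one controller serves many references. The robustness analysis in [1] concerns references that the base loop can follow exactly with the true plant. That set depends on the unknown mismatch. We ask which references can be guaranteed for all mismatches at once.

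### Contributions

We show that the worst-case transient is governed by the distance of the reference from its own delayed copies. The lower bound holds for every plant and causal controller, with time-invariant mismatch of unrestricted memory (Theorem 1). Under a small-gain condition, one controller matches it for all references, up to a constant factor and one time step (Theorem 2). For $p=2$, this condition is the one used in repetitive control with a known period.

The main tool is a predictor whose $\ell_p$ error is within an absolute constant factor of the best delay in hindsight, for every signal, horizon and $p$ (Theorem 3). Nonlinearity is essential: for $p=2$, linear closed loops lose a factor of at least $\sqrt N/(2\pi)$ on periods up to $N$ (Proposition 2).

### Notation

Signals are indexed by $\mathbb Z$ and vanish for $t<0$, unless they are called two-sided. The Euclidean norm is $|\cdot|$. For $1\le p<\infty$, we write
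$$\|\mathbf x\|_T=\Big(\sum_{t\le T}|x_t|^p\Big)^{1/p},\qquad \|\mathbf x\|=\sup_T\|\mathbf x\|_T,$$
so the subscript is always a time. The delay operator is $(S\mathbf x)_t=x_{t-1}$. An operator is time-invariant if it commutes with $S$, in which case it maps $\mathbf 0$ to $\mathbf 0$.

An operator $\mathbf A$ has incremental gain at most $\alpha$ if $\|\mathbf A(\mathbf x)-\mathbf A(\mathbf x')\|\le\alpha\|\mathbf x-\mathbf x'\|$ on $\ell_p$. With several arguments, their norms are added. For causal $\mathbf A$, the same inequality holds in $\|\cdot\|_T$ for all signals.

## II. Problem formulation

As in [1], let $\boldsymbol\eta$ collect the plant state $\mathbf x$ and the state of any controller already in place. We consider
$$\boldsymbol\eta=\widehat{\mathbf F}(\boldsymbol\eta,\mathbf u,\mathbf r)+\boldsymbol\Delta(\mathbf x,\mathbf u,\mathbf r)+\mathbf w,\qquad \mathbf e=C\mathbf x-\mathbf r. \tag{1}$$
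The nominal model $\widehat{\mathbf F}$ and the mismatch $\boldsymbol\Delta$ are strictly causal. The mismatch and the disturbance $\mathbf w$ act on the plant state, and $w_0$ assigns its initial value. The matrix $C$ has orthonormal rows, and $C=I$ in [1]. Equation (1) defines a causal error operator $\mathbf e=\mathcal E(\mathbf u,\mathbf w,\mathbf r)$, which is strictly causal in $\mathbf u$.

Let $\mathcal D_\alpha$ be the set of time-invariant mismatches with incremental gain at most $\alpha$. A controller is any causal operator $\mathbf u=\mathbf K(\boldsymbol\eta,\mathbf r)$. Since $\mathbf K$ is responsible for tracking, we do not require $\mathbf u\in\ell_p$.

**Definition 1.** A reference $\mathbf r$ is *robustly trackable* if some controller gives $\mathbf e\in\ell_p$ for all $\boldsymbol\Delta\in\mathcal D_\alpha$ and all $\mathbf w\in\ell_p$.

**Definition 2.** The *repetition defect* of $\mathbf r$ is
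$$\rho_T(\mathbf r)=\min_{q\ge1}\|\mathbf r-S^q\mathbf r\|_T .$$
The reference is *repetitive* if $\mathbf r-S^q\mathbf r\in\ell_p$ for some $q\ge1$.

The minimum exists because every $q>T$ gives the value $\|\mathbf r\|_T$. For a periodic reference, $\rho_T(\mathbf r)$ is at most the norm of one period.

**Problem 1.** Characterize the robustly trackable references, and determine the minimax transient
$$V_T(\mathbf r)=\inf_{\mathbf K}\ \sup_{\boldsymbol\Delta\in\mathcal D_\alpha}\|\mathbf e\|_T\qquad(\mathbf w=\mathbf 0).$$

The controller in this infimum may be tailored to $T$ and to the entire future of $\mathbf r$.

## III. Main results

We begin with the limitation, which needs no assumption on the nominal model.

**Theorem 1.** *Let $0<\alpha\le1$ and $\mathbf w=\mathbf 0$. Fix any nominal model, reference and controller.*

1. *For every $T\ge1$, there is $\boldsymbol\Delta\in\mathcal D_\alpha$, depending only on the last $2T$ plant states, such that $\|\mathbf e\|_T\ge\frac{\alpha}{16}\rho_{T-1}(\mathbf r)$.*
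2. *If $\mathbf r$ is not repetitive, there is $\boldsymbol\Delta\in\mathcal D_\alpha$ such that $\mathbf e\notin\ell_p$.*

The proof is in Appendix A. A signal that is far from all its delayed copies can serve as a clock. A time-invariant mismatch can therefore stay silent until time $T$ and then act unexpectedly.

**Remark 1.** If time-varying mismatch is allowed, the theorem holds with $\|\mathbf r\|_{T-1}$ in place of $\rho_{T-1}(\mathbf r)$, and no reference outside $\ell_p$ is robustly trackable (Appendix A). In the other direction, the theorem makes no claim about mismatch whose memory is bounded in advance.

For the upper bound, we use the small-gain condition of plug-in repetitive control [6], [7], written in incremental form.

**Assumption 1.** System (1) is time-invariant, and $\mathcal E$ has incremental gain at most $g$. There is a matrix filter $L=\sum_{|j|\le k}L_jS^j$, with $k\ge1$, such that
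$$\mathbf H(\mathbf v,\mathbf r)=\mathbf v-\mathcal E(L\mathbf v,\mathbf 0,\mathbf r)$$
satisfies $\|\mathbf H(\mathbf v,\mathbf r)-\mathbf H(\mathbf v',\mathbf r)\|\le\kappa\|\mathbf v-\mathbf v'\|$ for all $\mathbf r\in\ell_p$ and all $\mathbf v,\mathbf v'\in\ell_p$ that vanish before time $k$.

A *predictor* is a strictly causal operator $\Pi$ with $\Pi(\mathbf 0)=\mathbf 0$. Let $\Pi^{[k]}$ apply $\Pi$ separately to each subsequence $(y_{jk+i})_j$, $0\le i<k$. For $\sigma\ge1$, consider the controller
$$\mathbf y=\mathbf v-\sigma\mathbf e,\qquad \mathbf v=\Pi^{[k]}(\mathbf y),\qquad \mathbf u=L\mathbf v. \tag{2}$$
It is causal because $v_{t+k}$ depends only on $y_0,\dots,y_t$. Replacing $\Pi^{[k]}$ by $S^q$ would give the usual repetitive controller of period $q$. Set $\Gamma_p=24\cdot200^{1/p}$.

**Theorem 2.** *Fix $L$, $g$ and $\kappa$, and suppose that either*

*(a) $\kappa<1/(2\Gamma_p+1)$, or*

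*(b) $p=2$ and $\kappa<1$.*

*There are a predictor $\Pi$, a gain $\sigma$ and a constant $c=c(p,k,\kappa,g)$ such that (2) gives*
$$\|\mathbf e\|_T\le c\big(\rho_T(\mathbf r)+\|\mathbf w\|_T\big) \tag{3}$$
*for every system satisfying Assumption 1 with these data, and for all $\mathbf r$, $\mathbf w$ and $T$. In case (a), $\Pi$ and $\sigma$ do not depend on $p$.*

The proof is in Appendix B. The threshold in (b) cannot be relaxed, since $\kappa=1$ admits a plant on which the input has no effect. For a periodic reference and $\mathbf w=\mathbf 0$, the entire transient is at most $c$ times the norm of one period, however long that period is. Together, the two theorems solve Problem 1.

**Corollary 1.** *Let $0<\alpha\le1$. Suppose that Assumption 1 holds for all $\boldsymbol\Delta\in\mathcal D_\alpha$ with common $L,g,\kappa$ satisfying (a) or (b). Then*
$$\frac{\alpha}{16}\,\rho_{T-1}(\mathbf r)\le V_T(\mathbf r)\le c\,\rho_T(\mathbf r)$$
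*for all $\mathbf r$ and $T\ge1$. A reference is robustly trackable if and only if it is repetitive, and a single controller tracks all such references.*

**Remark 2.** An $\ell_p$ boosting signal added to $\mathbf u$ enters the proof exactly as $\mathbf w$ does. Hence (1)–(2) is a base system in the sense of [1, Theorem 1] for the set of all repetitive references. By Theorem 1, no base controller guarantees a larger set over $\mathcal D_\alpha$.

### A. Model mismatch

The hypothesis of Corollary 1 covers non-minimum-phase models of any relative degree.

**Proposition 1.** *Let the nominal model be a Schur-stable, finite-dimensional, linear time-invariant system. Suppose that its transfer matrix $P$ from $\mathbf u$ to $C\mathbf x$ has full row rank on the unit circle. For every $\kappa>0$, there are $L$, $g$ and $\alpha>0$, independent of $p$, such that Assumption 1 holds for all $\boldsymbol\Delta\in\mathcal D_\alpha$.*

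The proof is in Appendix D.

### B. Construction of the operator $\Pi$

Theorem 2 rests on the following result about prediction alone.

**Theorem 3.**

1. *There is one predictor such that, for all $1\le p<\infty$, all $\mathbf y$ and all $T$,*
$$\|\mathbf y-\Pi(\mathbf y)\|_T\le\Gamma_p\,\rho_T(\mathbf y).$$
2. *Let $p=2$. For every $\gamma>1$, there are a predictor and a constant $\beta$ such that, for all $\mathbf y$, $q$, $T$ and all two-sided $\mathbf s$,*
$$\|\mathbf y-\Pi(\mathbf y)\|_T\le\gamma\|\mathbf y-\mathbf s\|_T+\beta\|\mathbf s-S^q\mathbf s\|_T. \tag{4}$$

By the triangle inequality, the first predictor satisfies (4) for every $p$, with $\gamma=2\Gamma_p$ and $\beta=\Gamma_p$.

Both predictors are constructed in Appendix C. Each delay $q$ proposes the forecast $y_{t-q}$, and these proposals are linked by
$$y_{t-q}-y_{t-q'}=(\mathbf y-S^{q'}\mathbf y)_{t-q}-(\mathbf y-S^{q}\mathbf y)_{t-q'}. \tag{5}$$
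Thus two delays can disagree now only if one of them erred at a specific earlier time. It follows that nearly all delays with a good record agree, however many there are, and only the few exceptions need to be learned. Commutation of filters plays a related role in adaptive denoising [15].

## IV. Analytical examples

### A. Benchmark against linear designs

No linear closed loop satisfies (3) for $p=2$, even if it is time-varying.

**Proposition 2.** *Let $p=2$ and $\mathbf w=\mathbf 0$. Suppose that in a closed loop each $e_t$ is a linear function of $r_0,\dots,r_t$, or is merely differentiable at $\mathbf r=\mathbf 0$. If*
$$\|\mathbf e\|_T\le c\|\mathbf r-S^q\mathbf r\|_T$$
*for all $\mathbf r$, $T$ and $q\le N$, then $c\ge\sqrt N/(2\pi)$.*

The proof is in Appendix E. The proposition also applies to smooth neural controllers acting on smooth plants.

### B. Ramps and circles

Assume the hypotheses of Corollary 1. For the ramp $r_t=t$, the best delay is $q=1$ and $\rho_T^p=T$. Therefore $V_T^p$ is of order $T$.

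For the circular motion $r_t=(\cos2\pi\omega t,\sin2\pi\omega t)$ and $q\le T+1$, we have
$$\|\mathbf r-S^q\mathbf r\|_T^p=q+(T+1-q)\,|2\sin\pi q\omega|^p.$$
This reference is robustly trackable exactly when $\omega$ is rational.

For any $\omega$ and $Q\ge1$, Dirichlet's approximation theorem provides $q\le Q$ with $\operatorname{dist}(q\omega,\mathbb Z)\le1/Q$. Taking $Q$ of order $T^{1/(p+1)}$ gives $\rho_T^p=O(T^{1/(p+1)})$. Now suppose that $\inf_q q\operatorname{dist}(q\omega,\mathbb Z)>0$, as for the golden ratio. Delays $q\le T/2$ then cost at least a constant times $q+Tq^{-p}$, and longer delays cost at least $T/2$. Hence $V_T^p$ is of order $T^{1/(p+1)}$. For $p=2$, the minimax error energy grows as $T^{1/3}$.

## V. Conclusions

Under time-invariant mismatch of bounded incremental gain, the repetition defect limits the transient of every controller. Under the stated small-gain conditions, one controller attains this limit up to a constant and one time step, and it tracks all robustly trackable references.

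The controllers store the entire past, and we have not optimized their constants or computational cost. The largest admissible $\kappa$ for $p\ne2$ remains open.

## Appendix

### A. Proof of Theorem 1

*Statement 1.* Put $R=\rho_{T-1}(\mathbf r)/2$, which we may assume positive, and fix a unit vector $\nu$. Define
$$\delta_t(\mathbf x)=\Big(\sum_{i=1}^{2T}|Cx_{t-i}-r_{T-i}|^p\Big)^{1/p},\qquad \mathbf D(\mathbf x)_t=\frac\alpha4\max\{R-\delta_t(\mathbf x),0\}\,C^\top\nu .$$
We say that $\mathbf x$ *fires* at $t$ if $\delta_t(\mathbf x)<R$. No signal fires at $t\le0$, because then $\delta_t=\|\mathbf r\|_{T-1}\ge2R$. Thus $\mathbf D$ is strictly causal and time-invariant.

Suppose that $\mathbf x$ fires at both $t$ and $t+q$, with $1\le q\le T$. The segment $(Cx_{t-T+j})_{0\le j<T}$ is then at distance less than $R$ from both $(r_j)_j$ and $(r_{j-q})_j$. This gives $\|\mathbf r-S^q\mathbf r\|_{T-1}<2R$, a contradiction. So firing times are more than $T$ apart, and each time index belongs to at most two firing windows $[t-2T,t-1]$ of $\mathbf x$.

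The difference $\mathbf D(\mathbf x)_t-\mathbf D(\mathbf x')_t$ vanishes unless one of the two signals fires at $t$. Its norm is at most $\alpha/4$ times the norm of $\mathbf x-\mathbf x'$ on the corresponding window. Therefore
$$\|\mathbf D(\mathbf x)-\mathbf D(\mathbf x')\|^p\le4(\alpha/4)^p\|\mathbf x-\mathbf x'\|^p,$$
and $\pm\mathbf D\in\mathcal D_\alpha$.

Let $\mathbf x^0,\mathbf e^0$ be the closed-loop signals without mismatch, so that $\delta_T(\mathbf x^0)=\|\mathbf e^0\|_{T-1}$. If this number is at least $R/2$, take $\boldsymbol\Delta=\mathbf 0$. Otherwise $\mathbf x^0$ fires at $T$, and hence at no earlier time. The closed loops with $\boldsymbol\Delta=\pm\mathbf D$ then coincide with the nominal one before $T$, and $e_T=e^0_T\pm a\nu$ with $a\ge\alpha R/8$. One of the two signs gives $|e_T|\ge\alpha R/8$, as required.

*Statement 2.* We first check that $\rho_T(\mathbf r)\to\infty$. Otherwise this nondecreasing sequence is bounded. Let $q_T$ be minimizing delays. If one value occurs infinitely often, $\mathbf r$ is repetitive. If $q_T\to\infty$, then $\|\mathbf r\|_{\min(T,q_T-1)}\le\rho_T(\mathbf r)$ gives $\mathbf r\in\ell_p$, so $\mathbf r$ is again repetitive.

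Choose $T_1<T_2<\cdots$ with $2^{-j}\rho_{T_j-1}(\mathbf r)\to\infty$. Obtain $\mathbf D_j$ from the construction above, with horizon $T_j$, radius $\alpha2^{-j}$ and nominal model $\widehat{\mathbf F}+\sum_{i<j}\mathbf D_i$. In either case of the construction, $\mathbf D_j$ vanishes along the previous trajectory before $T_j$.

The series $\boldsymbol\Delta=\sum_j\mathbf D_j$ converges pointwise and belongs to $\mathcal D_\alpha$. Its trajectory agrees with that of the $j$-th partial sum through time $T_j$. Thus $\|\mathbf e\|_{T_j}\ge\alpha2^{-j}\rho_{T_j-1}(\mathbf r)/16\to\infty$. ∎

For Remark 1, take $R=\|\mathbf r\|_{T-1}$, let $\mathbf D(\mathbf x)_T=\alpha\|C\mathbf x\|_{T-1}C^\top\nu$, and let $\mathbf D(\mathbf x)_t=0$ for $t\neq T$. The same two cases and the same summation apply.

### B. Proof of Theorem 2

In case (a), use the first predictor of Theorem 3, with $\sigma=1$ and $\chi=\kappa/(1-\kappa)$. In case (b), take $\sigma=(1-\kappa^2)^{-1}$ and $\chi=\kappa$, and use the second predictor with $\gamma\kappa<1$. In both cases (4) holds, $\gamma\chi<1$, and for $\ell_p$ signals
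$$\|\mathbf a-\mathbf b\|\le\kappa\|\mathbf a\|\quad\Longrightarrow\quad\|\mathbf a-\sigma\mathbf b\|\le\chi\|\sigma\mathbf b\|. \tag{6}$$
This follows from the triangle inequality in case (a), and by expanding the squares in case (b).

Applying (4) to the $k$ subsequences, and using $\|\mathbf s-S^{kq}\mathbf s\|\le k\|\mathbf s-S^q\mathbf s\|$, gives
$$\|\mathbf y-\Pi^{[k]}(\mathbf y)\|\le\gamma\|\mathbf y-\mathbf s\|+\beta k\|\mathbf s-S^q\mathbf s\|. \tag{7}$$

Fix a horizon and a delay $q$. By causality, we may assume that $w_t=0$ and $r_t=r_{t-q}$ beyond the horizon. It suffices to bound $\|\mathbf e\|$ by $c(\rho+\|\mathbf w\|)$, where $\rho=\|\mathbf r-S^q\mathbf r\|$.

*Step 1: an error-zeroing signal.* Truncation in Assumption 1 gives
$$\|\mathbf H(\mathbf v,\mathbf r)-\mathbf H(\mathbf v',\mathbf r')\|_T\le\kappa\|\mathbf v-\mathbf v'\|_{T+k}+g\|\mathbf r-\mathbf r'\|_T. \tag{8}$$
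By time invariance, $\mathbf H$ extends to signals whose support is bounded below. By (8), it extends continuously to the complete space of two-sided signals with all $\|\cdot\|_T$ finite. The extension commutes with $S$ and satisfies (8).

Let $\mathbf s^0=\mathbf 0$ and $\mathbf s^{j+1}=\mathbf H(\mathbf s^j,\mathbf r)$. Then
$$\|\mathbf s^{j+1}-\mathbf s^j\|_T\le\kappa^jg\|\mathbf r\|_{T+jk},\qquad \|\mathbf s^{j+1}-S^q\mathbf s^{j+1}\|\le\kappa\|\mathbf s^j-S^q\mathbf s^j\|+g\rho .$$
Since $\|\mathbf r\|_T\le\|\mathbf r\|_{T-q}+\rho$ grows at most linearly, the iterates converge. Their limit satisfies
$$\mathbf s=\mathbf H(\mathbf s,\mathbf r),\qquad\|\mathbf s-S^q\mathbf s\|\le g\rho/(1-\kappa).$$
Write $\mathbf s=\mathbf s^-+\mathbf s^+$ for its parts on $t<0$ and $t\ge0$, and note that $\|\mathbf s^-\|<\infty$.

*Step 2: a sector bound.* Put $\mathbf G(\mathbf v)=\mathbf v-\mathbf H(\mathbf v,\mathbf r)$ and $\mathbf Y=\mathbf v-\mathbf s-\sigma\mathbf G(\mathbf v)$. Suppose that $\|\mathbf v-\mathbf s\|<\infty$. By (8), $\|\mathbf v-\mathbf s-\mathbf G(\mathbf v)\|\le\kappa\|\mathbf v-\mathbf s\|$, so (6) gives $\|\mathbf Y\|\le\chi\|\mathbf v-\mathbf s-\mathbf Y\|$. As $\chi<1$, for $0\le\tau\le1$ we obtain
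$$\chi\|\mathbf v-\mathbf s-\tau\mathbf Y\|\ge\|\mathbf Y\|-(1-\tau)\|\mathbf Y\|=\|\tau\mathbf Y\|. \tag{9}$$

*Step 3: an a priori estimate.* Since $\mathbf G$ need not be causal, we use a homotopy as in [19]. For a signal $\mathbf d$, consider
$$\mathbf v=\Pi^{[k]}(\mathbf y),\qquad\mathbf y=(1-\tau)\mathbf s^++\tau\big(\mathbf v-\sigma\mathbf G(\mathbf v)\big)+\mathbf d. \tag{10}$$
The value $\mathbf G(\mathbf v)_t$ involves $\mathbf v$ only through time $t+k-1$. So (10) has a unique recursive solution, and $v_{t+k}$ depends on $\mathbf d$ only through time $t$.

With $\mathbf d_\tau=\mathbf d-(1-\tau)\mathbf s^-$, we have $\mathbf y-\mathbf s=\tau\mathbf Y+\mathbf d_\tau$. If $\|\mathbf d\|$ and $\|\mathbf v-\mathbf s\|$ are finite, (9) gives $\|\mathbf y-\mathbf s\|\le\chi\|\mathbf v-\mathbf y\|+2\|\mathbf d_\tau\|$. Combining this with (7) yields
$$(1-\gamma\chi)\|\mathbf v-\mathbf y\|\le2\gamma\|\mathbf d_\tau\|+\frac{\beta kg}{1-\kappa}\,\rho. \tag{11}$$
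Consequently $\|\mathbf v-\mathbf s\|\le c_1\|\mathbf d\|+c_2$, with $c_1,c_2$ independent of $\tau$ and $\mathbf d$.

*Step 4: finiteness.* Call $\tau$ *good* if $\|\mathbf v-\mathbf s\|<\infty$ for every $\mathbf d\in\ell_p$. The value $0$ is good by (7). If $\tau$ is good, truncating $\mathbf d$ shows that
$$\|\mathbf v-\mathbf s\|_{T+k}\le c_1\|\mathbf d\|_T+c_2$$
for every signal $\mathbf d$. A solution for $\tau'$ is also a solution for $\tau$, with $(\tau'-\tau)\mathbf Y$ added to $\mathbf d$ on $t\ge0$. By (8), $\|\mathbf Y\|_T\le(1+2\sigma)\|\mathbf v-\mathbf s\|_{T+k}$. Hence $\tau'$ is good whenever $c_1(1+2\sigma)|\tau'-\tau|<1$. Finitely many such steps reach $\tau=1$.

The actual closed loop solves (10) with $\tau=1$ and
$$\mathbf d=\sigma\big(\mathcal E(\mathbf u,\mathbf 0,\mathbf r)-\mathcal E(\mathbf u,\mathbf w,\mathbf r)\big),\qquad\|\mathbf d\|\le\sigma g\|\mathbf w\|.$$
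Since $\mathbf v-\mathbf y=\sigma\mathbf e$, inequality (11) proves (3). ∎

### C. Proof of Theorem 3

**Lemma 1.** *Let $\psi$ be nondecreasing with $\psi(0)=0$. Fix $t$ and $B\ge0$, and let*
$$Q=\Big\{q\ge1:\ \sum_{i<t}\psi(|y_i-y_{i-q}|)\le B\Big\}.$$
*If $Q$ is nonempty, some $q_0\in Q$ satisfies $\sum_{q\in Q}\psi\big(\tfrac12|y_{t-q}-y_{t-q_0}|\big)\le2B$.*

*Proof.* By (5),
$$\psi\big(\tfrac12|y_{t-q}-y_{t-q'}|\big)\le\psi(|y_{t-q}-y_{t-q-q'}|)+\psi(|y_{t-q'}-y_{t-q'-q}|).$$
For fixed $q'\in Q$, the first term on the right sums over $q$ to at most $B$. The second term is symmetric. If $Q$ is finite, the sum over all pairs is at most $2B|Q|$, and averaging over $q'$ gives the claim. If $Q$ is infinite, take $q_0=q'>t$, for which the second term vanishes. ∎

We call $c_t=y_{t-q_0}$ the *center*, choosing the smallest such $q_0$. We set $c_t=0$ if $Q$ is empty.

**Proof of statement 1.**

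*Step 1: one scale.* Fix $h>0$. A delay $q$ *fails* at $t$ if $|y_t-y_{t-q}|>h$. A forecast $\hat y_t$ is a *mistake* if $|y_t-\hat y_t|>6h$.

Let $m_t$ be the number of mistakes before $t$. A delay is *active* if it has failed at most $m_t/20$ times before $t$. Apply Lemma 1 with $\psi(x)=\mathbf 1\{x>h\}$ and $B=m_t/20$. At most $m_t/10$ active delays satisfy $|y_{t-q}-c_t|>2h$, and we call them *outliers*.

For a candidate forecast $z$, define a feature vector $\phi_t(z)$ with coordinates $0,1,2,\dots$ as follows:

- coordinate $0$ is $\mathbf 1\{|z-c_t|\le3h\}$;
- coordinate $q\ge1$ is $\mathbf 1\{|z-y_{t-q}|\le h\}$ if $q$ is an outlier, and $0$ otherwise.

Run the structured perceptron [16], starting from $\theta=(1,0,0,\dots)$. It predicts a maximizer $\hat y_t$ of $\langle\theta,\phi_t(z)\rangle$, which exists because this function takes finitely many values. After each mistake, it adds $\phi_t(y_t)-\phi_t(\hat y_t)$ to $\theta$.

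Suppose that a delay $q$ fails $N$ times through time $T$, and that there are $M$ mistakes in the same interval. We claim that
$$M\le100N. \tag{12}$$

If $N=0$, then $q$ is always active. As long as no mistake has occurred, there are no outliers, and both $y_t$ and $\hat y_t$ lie within $3h$ of $c_t$. So a first mistake is impossible.

Let $N\ge1$. Each update has nonpositive inner product with $\theta$ and squared norm at most $1+m_t/10$. At the end, therefore,
$$|\theta|^2\le1+M+M^2/20.$$
Now follow the combination of coordinates $\Lambda=\theta^{(0)}+2\theta^{(q)}$ through a mistake.

- *The delay $q$ is active and does not fail.* If it is an outlier, $\theta^{(q)}$ increases by $1$ and $\theta^{(0)}$ decreases by at most $1$. Otherwise $|y_t-c_t|\le3h<|\hat y_t-c_t|$, so $\theta^{(0)}$ increases by $1$ and $\theta^{(q)}$ is unchanged. Either way, $\Lambda$ increases by at least $1$.
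- *The delay $q$ is inactive.* Then $\Lambda$ decreases by at most $1$. This requires $m_t<20N$, so it occurs for at most $20N$ mistakes.
- *The delay $q$ is active and fails.* Then $\Lambda$ decreases by at most $3$. This occurs at most $N$ times.

It follows that
$$M-44N\le\Lambda\le\sqrt5\,|\theta|\le M/2+5.$$
Hence $M\le88N+10$, which proves (12).

*Step 2: combining scales.* We use an intersection rule in the manner of [17]. Run the procedure for each $h=2^j$, $j\in\mathbb Z$. At time $t$, let $I_j$ be the intersection, over $i\ge j$, of the closed balls of radius $6\cdot2^i$ around the forecast of scale $2^i$. These sets are compact and nested. Let $\Pi(\mathbf y)_t$ be a point common to all the nonempty ones.

By (12), all sufficiently large scales make no mistake at time $t$. If no scale makes one, then $\Pi(\mathbf y)_t=y_t$. Otherwise, let $2^J$ be the largest scale that does. Both $y_t$ and $\Pi(\mathbf y)_t$ lie in $I_{J+1}$, so their distance is at most $24\cdot2^J$. For every $q$, (12) now gives
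$$\|\mathbf y-\Pi(\mathbf y)\|_T^p\le24^p\cdot100\sum_{t\le T}\ \sum_{j:\,2^j<|y_t-y_{t-q}|}2^{jp}\le24^p\cdot200\,\|\mathbf y-S^q\mathbf y\|_T^p.$$
The construction does not involve $p$. ∎

**Proof of statement 2.** By Minkowski's inequality, it suffices to treat each scalar component.

*Step 1: the predictor.* Fix weights $a_1,\dots,a_N\ge0$ with sum $1$, and put $b=(\sum_n a_n^2)^{1/2}$. Define
$$A_q=\sum_{n=1}^Na_nS^{nq},\qquad\mathbf z^q=\mathbf y-A_q\mathbf y,\qquad W_q(t)=\max_{1\le n\le N}\|\mathbf y-S^{nq}\mathbf y\|_t .$$
Then $\|\mathbf z^q\|_t\le W_q(t)$. Write $\varepsilon_t=y_t-\hat y_t$ for the prediction error, and set
$$B_t=\max\Big\{\min_qW_q(t-1),\ \|\boldsymbol\varepsilon\|_{t-1}/\sqrt b\Big\}.$$
Apply Lemma 1 with $\psi(x)=x^2$ and $B=B_t^2$. Let $\phi_t$ have coordinates $y_{t-q}-c_t$ for $q\in Q$, and $0$ otherwise. The lemma gives $|\phi_t|\le3B_t$.

Predict $\hat y_t=c_t+\langle\theta_t,\phi_t\rangle$, starting from $\theta_0=0$. Let $\theta_{t+1}$ be the projection of $\theta_t+\mu_t\varepsilon_t\phi_t$ onto the Euclidean ball of radius $b$. Here $\mu_t=b/\Sigma_t$ and $\Sigma_t^2=\sum_{i\le t}\varepsilon_i^2|\phi_i|^2$, and no update is made while $\Sigma_t=0$.

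This is projected online gradient descent [18]. For $|\theta|\le b$, it satisfies
$$2\mu_t\varepsilon_t\langle\theta-\theta_t,\phi_t\rangle\le|\theta-\theta_t|^2-|\theta-\theta_{t+1}|^2+\mu_t^2\varepsilon_t^2|\phi_t|^2 .$$
Divide by $2\mu_t$ and sum. Since $\mu_t$ is nonincreasing, $|\theta-\theta_t|\le2b$ and $\sum_{t\le T}\varepsilon_t^2|\phi_t|^2/\Sigma_t\le2\Sigma_T$, we get, for every $t_0$,
$$\sum_{t_0<t\le T}\varepsilon_t\langle\theta-\theta_t,\phi_t\rangle\le3b\,\Sigma_T. \tag{13}$$

*Step 2: comparison with $A_q$.* Fix $q$ and $T$. Put $W=W_q(T)$, $E=\|\boldsymbol\varepsilon\|_T$ and $\bar B=W+E/\sqrt b$. Then $B_t\le\bar B$ for $t\le T$, and $\Sigma_T\le3\bar BE$.

For any delay $q'$, let $\vartheta^{q'}$ have the entry $a_n$ in coordinate $nq'$ and zeros elsewhere. Its norm is $b$. Whenever $W_{q'}(t-1)\le B_t$, all these coordinates are in $Q$, so
$$(A_{q'}\mathbf y)_t-\hat y_t=\langle\vartheta^{q'}-\theta_t,\phi_t\rangle. \tag{14}$$
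In particular, (14) holds for a minimizer $q'$ of $W_{q'}(t-1)$, and its right side has modulus at most $6b\bar B$. Moreover,
$$A_q\mathbf y-A_{q'}\mathbf y=A_q\mathbf z^{q'}-A_{q'}\mathbf z^q .$$
By the Cauchy–Schwarz inequality, this has modulus at most $2b\bar B$ at time $t$. Hence
$$|\varepsilon_t-z^q_t|\le8b\bar B\qquad(t\le T). \tag{15}$$

Suppose that $E\ge\sqrt b\,W$, and let $t_0\ge0$ be the first time with $\|\boldsymbol\varepsilon\|_{t_0}\ge\sqrt b\,W$. For $t_0<t\le T$ we have $B_t\ge W$, so (14) holds with $q'=q$. Use (15) at time $t_0$ and (13) afterwards. This gives
$$\begin{aligned}E^2&=\sum_{t<t_0}\varepsilon_t^2+\sum_{t=t_0}^T\varepsilon_tz_t^q+\sum_{t=t_0}^T\varepsilon_t(\varepsilon_t-z^q_t)\\&\le E\big(\sqrt b\,W+\|\mathbf z^q\|_T+8b\bar B+9b\bar B\big).\end{aligned}$$
Since $b\le1$, we conclude that
$$(1-17\sqrt b)\,E\le\|\mathbf z^q\|_T+18\sqrt b\,W. \tag{16}$$
This inequality is trivial if $E<\sqrt b\,W$.

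*Step 3: choice of weights.* Take $a_n$ proportional to $\lambda^{n-1}$, with $0<\lambda<1$. As $N\to\infty$, the weights converge in $\ell_1$ to $(1-\lambda)\lambda^{n-1}$. Thus $b^2\to(1-\lambda)/(1+\lambda)$. The $\ell_2$-gain $\gamma_0$ of $I-A_q$ does not depend on $q$, and it converges to
$$\max_{|\zeta|=1}\Big|\frac{1-\zeta}{1-\lambda\zeta}\Big|=\frac2{1+\lambda}.$$
We can therefore make $b$ arbitrarily small and $\gamma_0$ arbitrarily close to $1$. Finally,
$$\|\mathbf z^q\|_T\le\gamma_0\|\mathbf y-\mathbf s\|_T+N\|\mathbf s-S^q\mathbf s\|_T,\qquad W\le2\|\mathbf y-\mathbf s\|_T+N\|\mathbf s-S^q\mathbf s\|_T .$$
Substituting these bounds into (16) proves (4). ∎

### D. Proof of Proposition 1

The right inverse $P^*(PP^*)^{-1}$ is smooth on the unit circle, and its Fourier coefficients are real and absolutely summable. Truncating its series gives a filter $L$ for which the impulse response of $I-PL$ has $\ell_1$ norm at most $\kappa/2$.

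Let $g_0$ bound the $\ell_1$ norms of the nominal impulse responses from $\mathbf u,\mathbf w,\mathbf r$ to $\mathbf x$. These norms bound the gains for every $p$. If $\alpha g_0<1$, the small-gain inequality on each finite horizon shows that the map $(\mathbf u,\mathbf w,\mathbf r)\mapsto\boldsymbol\Delta(\mathbf x,\mathbf u,\mathbf r)$ has incremental gain at most $\alpha(1+g_0)/(1-\alpha g_0)$. Thus $\mathcal E$ differs from its nominal value by an operator of incremental gain $O(\alpha)$. For small $\alpha$, this gives a common $g$ and adds at most $\kappa/2$ to the gain of $\mathbf H(\cdot,\mathbf r)$. ∎

### E. Proof of Proposition 2

Applying the bound to $\epsilon\mathbf r$ and letting $\epsilon\to0$ reduces the claim to the linear case. Restrict attention to the first components of $\mathbf r$ and $\mathbf e$. Since $x_T$ does not depend on $r_T$, we can write $-e_T=\sum_{j=0}^Th_jr_{T-j}$ with $h_0=1$.

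Put $\mathbf f^q=(I-S^q)^{-1}\mathbf h$. Taking $\mathbf r=(I-S^q)^{-1}\mathbf d$ gives $-e_T=\sum_{j=0}^Tf^q_jd_{T-j}$. Since $\mathbf d$ is arbitrary, $\|\mathbf f^q\|_T\le c$ for $q\le N$.

Pass to a coordinatewise convergent subsequence as $T\to\infty$. We obtain sequences with $h_0=1$, $\mathbf h=(I-S^q)\mathbf f^q$ and $\|\mathbf f^q\|\le c$ for all $q\le N$. By Dirichlet's theorem, each frequency $\omega$ admits some $q\le N$ with $|1-e^{iq\omega}|\le2\pi/N$. Parseval's identity then yields
$$1\le\|\mathbf h\|^2\le\frac{4\pi^2}{N^2}\sum_{q=1}^N\|\mathbf f^q\|^2\le\frac{4\pi^2c^2}{N}.\qquad∎$$
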